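# Blending Disconnected Manifolds: the chimeras of no GAN's land

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz generator with Gaussian input cannot cover disconnected modes without producing samples that lie between them. Existing bounds count these samples, but do not say how many modes each of them mixes. We answer this question for a generator that covers $M$ modes evenly, with Lipschitz constant $\Lambda$ in units of the distance between modes. It can limit every sample to $k+1$ modes when $M$ is small compared with $\Lambda^k$. Above this threshold, whatever the latent dimension, samples mixing at least $k+2$ modes have probability at least of order
$$\min\Big(1,\ \Lambda^{-1}\sqrt{\log(M/\Lambda^k)}\Big)^{k+1}.$$
Explicit generators attain this order for every $k$. The lower bound comes from a dimension-free isoperimetric inequality for the multiple junctions of a Gaussian partition.

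## 1. Introduction

GANs (Goodfellow et al., 2014) generate data by applying a continuous map to a Gaussian vector. When the target has several disconnected modes, part of the latent space must be spent on travelling between them. Tanielian et al. (2020) named this part the *no GAN's land* and bounded its measure from below. Among the samples removed by their truncation method, they noticed digits that look like both a "0" and a "6".

Precision treats such a hybrid in the same way as a sample that mixes ten classes. The two failures are different, since the first is an interpolation and the second may resemble no class at all. This suggests a question: *can a generator ensure that each spurious sample mixes only two modes? If not, how many modes must it mix, and how often?*

Connectedness alone forces nothing beyond pairs. A generator with one latent coordinate can visit the modes one after the other. With Lipschitz constant $\Lambda$, however, it only has room for about $\Lambda$ of them. A triangulated grid in $k$ coordinates has room for about $\Lambda^k$ modes and mixes $k+1$ at a time. One could hope to do much better with a large latent space, where a cell can have a very large number of neighbors. We show that this hope fails, and we determine the best that can be done once the grid runs out of room.

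The contributions are as follows:

- We prove a "no free lunch" theorem of every order, which bounds from below the probability of mixing $k+2$ modes. The bounds known to us concern $k=0$.
- We derive it from an inequality for Gaussian partitions. Where small cells meet $k+2$ at a time, the usual isoperimetric factor $\sqrt{\log}$ appears to the power $k+1$.
- We construct generators of high precision that match both the threshold and the probability, up to constants independent of $M$ and $\Lambda$.

## 2. Related work

**Generation of disconnected manifolds.** Khayatkhoei et al. (2018) described the conflict between a continuous generator and a disconnected target. Tanielian et al. (2020) quantified it by applying Gaussian isoperimetry to each cell of a latent partition. Salmona et al. (2022) obtained bounds in total variation and relative entropy, and Tam et al. (2026) study lower bounds on the generator's gradient. Issenhuth et al. (2023) described near-optimal latent partitions using the multi-bubble theorem of Milman and Neeman (2022). The isoperimetric arguments in this literature concern the interfaces between two cells. They do not force three cells to meet.

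**Evaluating GANs.** Precision and recall (Sajjadi et al., 2018; Kynkäänniemi et al., 2019) record whether a sample belongs to the support of the target. To tell spurious samples apart, we use a classifier, as the Inception score does (Salimans et al., 2016). That score rewards confident predictions with a uniform average. Our results limit how well these two goals can be met together.

**Waists and coverings.** The waist inequality of Gromov (2003) gives a large fiber for every continuous map from Gaussian space to $\mathbb R^k$. Huo et al. (2026) prove a waist inequality for maps between simplicial complexes. Closest to our proof are Karasev (2013) and Akopyan et al. (2016, Section 7). They apply the filling argument of Gromov (1983) to covers of a cube and find one large component or intersection, with constants depending on the dimension. Our threshold $\Lambda^k$ is a phenomenon of this kind.

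We borrow their scheme of successive fillings, and we obtain each filling by the method of Almgren (1986). The new statement is the bound on the total measure of the junctions, which is independent of the dimension and has the sharp growth as the cells shrink.

## 3. Our approach

We first fix the setting and define the samples of interest. We then state the lower bound and the geometric inequality behind it.

### 3.1. Notations

Let $G:\mathbb R^d\to E$ be a generator for a target with $M\ge2$ modes, and let $\Delta_M$ be the set of probability vectors in $\mathbb R^M$. A *referee* is any map $\varphi:E\to\Delta_M$, for instance a classifier. The scores of the sample $G(z)$ are $p(z)=\varphi(G(z))$.

**Assumption 1.** The latent variable $Z$ follows the standard Gaussian law $\gamma$ on $\mathbb R^d$, where $d$ is arbitrary.

**Assumption 2.** Each score $p_i$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$.

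If $G$ is $L$-Lipschitz and each $\varphi_i$ is $1/D$-Lipschitz, with $L\ge D$, one can take $\Lambda=L/D$. When $D$ is the distance between modes, this is the ratio that governs the bounds of Tanielian et al. (2020).

**Assumption 3** (No mode collapse). For all $i$, we have $\frac1{2M}\le \mathbb E\,p_i(Z)\le\frac2M$.

The simplest example is the *one-hot model*. There the modes are the vertices of $E=\Delta_M$, the referee is the identity, and the precision is the probability that $G(Z)$ is a vertex. Our lower bounds hold for all targets and referees. Our constructions are in the one-hot model.

### 3.2. Evaluating spurious samples

**Definition 1.** The *confidence* at $z$ is $\operatorname{conf}(z)=\max_i p_i(z)$. For $s\in(0,1]$, the sample $G(z)$ is an *$s$-chimera* if $\operatorname{conf}(z)<s$.

Let $k\ge0$ be the integer such that $\frac1{k+2}<s\le\frac1{k+1}$. An $s$-chimera mixes at least $k+2$ modes, because any $k+1$ of them leave out a weight larger than $1-(k+1)s$. In the one-hot model, the $1$-chimeras are exactly the samples of the no GAN's land.

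### 3.3. Blending disconnected manifolds

Throughout the paper, $\Gamma_k=(k+3)^{6(k+1)}$.

**Theorem 1** ("No free lunch" theorem of order $k$). *Suppose that Assumptions 1, 2 and 3 hold. Let $k\ge0$ be an integer, let $\tau\in(0,1]$, and suppose that*
$$K:=\frac{M}{2(k+2)}\Big(\frac{\tau}{\Lambda}\Big)^k\ \ge\ \Gamma_k^2 .$$
*Then*
$$\gamma\Big(\operatorname{conf}<\frac1{k+2}+\tau\Big)\ \ge\ \frac1{\Gamma_k}\min\Big(1,\ \frac{\tau\sqrt{\log K}}{\Lambda}\Big)^{k+1}.$$

The proof is in Appendix A. For $k=0$, we recover the order $\sqrt{\log M}/\Lambda$ of Tanielian et al. (2020), with worse constants. For $k=1$, the theorem says that three modes must be mixed once $M$ exceeds a constant times $\Lambda$.

There is a purely geometric version. Write $A^\varepsilon$ for the set of points at distance less than $\varepsilon$ from $A$.

**Theorem 2** (Isoperimetry for junctions). *Let $k\ge0$, $\varepsilon\in(0,1]$ and $K\ge\Gamma_k^2$. Suppose that $A_1,\dots,A_M$ cover $\mathbb R^d$ and that $\gamma(A_i^\varepsilon)\le\varepsilon^k/K$ for all $i$. Then the points lying in at least $k+2$ of the sets $A_i^\varepsilon$ have Gaussian measure at least*
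$$\Gamma_k^{-1}\min\big(1,\ \varepsilon\sqrt{\log K}\big)^{k+1}.$$

One cannot prove this by applying Gaussian isoperimetry repeatedly, because an interface between cells need not satisfy any isoperimetric inequality. We go in the opposite direction. Starting from the deepest junctions, we fill cycles by surfaces of one more dimension, and each filling divides the area by about $\sqrt{\log K}$. After $k+1$ steps, a degree argument shows that we have rebuilt the whole space, which has measure one. The junctions must therefore have been large.

## 4. Optimal generators

We now show that Theorem 1 has the right order. Set
$$u_k=\frac{\sqrt{\log(2+M/\Lambda^k)}}{\Lambda}.$$

### 4.1. The one-hot model

**Theorem 3.** *Let $k\ge0$ and $\alpha\in(0,1)$. There are $c,C>0$, depending only on $k$ and $\alpha$, with the following property. In each case below, the one-hot model has a $\Lambda$-Lipschitz generator that satisfies Assumptions 1, 2 and 3, has precision at least $\alpha$, and behaves as stated.*

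1. *If $M\le c\Lambda^k$, every sample has at most $k+1$ nonzero scores.*
2. *If $u_k\le c$, the samples with more than $k+1$ nonzero scores have probability at most $Cu_k^{k+1}$.*

The proof is in Appendix B. The first generator is the grid of the introduction. The second one uses $k$ independent argmax partitions, and takes their margins as coordinates for the grid. Every node except the origin can then be split into many labels at no cost. Splitting the origin takes one more partition, so chimeras appear only where all $k+1$ margins are small.

### 4.2. How often must modes be mixed?

Let $\chi_s(M,\Lambda)$ be the infimum of the probability of an $s$-chimera, over all latent dimensions and all score maps satisfying Assumptions 1, 2 and 3.

**Corollary 1.** *Let $\frac1{k+2}<s\le\frac1{k+1}$. There are $c,C>0$, depending only on $s$, such that $\chi_s(M,\Lambda)=0$ when $M\le c\Lambda^k$, and*
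$$c\min(1,u_k)^{k+1}\ \le\ \chi_s(M,\Lambda)\ \le\ C\min(1,u_k)^{k+1}\qquad\text{when } M\ge C\Lambda^k .$$

For instance, $u_k$ is comparable to $u_0$ when $M\ge C\Lambda^{k+1}$. In this range, mixing $k+2$ modes can be made about as rare as $k+1$ independent visits to the smallest possible no GAN's land, and no rarer.

### 4.3. How many modes must be mixed?

Let $\omega(M,\Lambda)$ be the supremum of $\inf_z\operatorname{conf}(z)$ over the same class. This is the best confidence that can be guaranteed for all samples.

**Corollary 2.** *If $r>0$ is not an integer, then*
$$\omega(\lfloor\Lambda^r\rfloor,\Lambda)\ \longrightarrow\ \frac1{\lfloor r\rfloor+2}\qquad\text{as }\Lambda\to\infty .$$
*Moreover, for $M\ge21$,*
$$\Big(2+\frac{2\log(2M)}{\log\Lambda}\Big)^{-1}\ \le\ \omega(M,\Lambda)\ \le\ \frac{30\log(\Lambda\log M)}{\log M},$$
*where the lower bound assumes $\Lambda\ge(10\log M)^2$.*

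Thus, for $(10\log M)^2\le\Lambda\le M$, the worst sample of the best generator mixes a number of modes of order $\log M/\log\Lambda$.

## 5. Conclusion

The no GAN's land has layers, indexed by the number of modes that a sample mixes. A new layer becomes unavoidable each time the number of modes passes a power of the Lipschitz constant, and we have found its smallest measure up to constants.

Three points remain open. The constants $\Gamma_k$ are surely far from optimal. The transition is only located within the window $c\Lambda^k\le M\le C\Lambda^k$. Finally, our second construction uses a latent dimension of order $(2+M/\Lambda^k)^2$, and we do not know the smallest dimension that suffices.

## A. Proofs of Theorems 1 and 2

Both theorems follow from the next proposition, which is proved in Appendix D. We write $f_{(1)}\ge f_{(2)}\ge\cdots$ for the values $f_i(z)$ in decreasing order.

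**Proposition 1.** *Let $k\ge0$, $M\ge k+2$, $\varepsilon\in(0,1]$ and $K\ge\Gamma_k^2$. Let $f_1,\dots,f_M:\mathbb R^d\to[0,\infty)$ be $1$-Lipschitz, with $\gamma(f_i>0)\le\varepsilon^k/K$ for all $i$. Then the set $B=\{f_{(1)}-f_{(k+2)}<\varepsilon\}$ satisfies*
$$\gamma(B)\ge\Gamma_k^{-1}\min\big(1,\varepsilon\sqrt{\log K}\big)^{k+1}.$$

The hypotheses of either theorem imply $M\ge K\ge k+2$.

*Proof of Theorem 1.* Take $f_i=\Lambda^{-1}\big(p_i-\frac1{k+2}\big)_+$ and $\varepsilon=\tau/\Lambda$. Markov's inequality gives
$$\gamma(f_i>0)\le 2(k+2)/M=\varepsilon^k/K.$$
Since the scores sum to one, $f_{(k+2)}=0$. Hence $B=\{\operatorname{conf}<\frac1{k+2}+\tau\}$. ∎

*Proof of Theorem 2.* Take $f_i=(\varepsilon-\operatorname{dist}(\cdot,A_i))_+$. Then $\{f_i>0\}=A_i^\varepsilon$ and $f_{(1)}=\varepsilon$, so $B=\{f_{(k+2)}>0\}$. ∎

## B. Proof of Theorem 3

Set
$$\beta=\frac{1-\alpha}{2(k+1)},\qquad h=\frac{3(k+1)}{\beta\Lambda}.$$
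In this appendix, constants depend only on $k$ and $\alpha$.

### B.1. Preliminaries

**Grouping.** It suffices to build a countable, locally finite family of nonnegative Lipschitz functions $q_\ell$, called *atoms*, such that
$$\sum_\ell q_\ell=1,\qquad \sum_\ell\|\nabla q_\ell\|\le\Lambda\ \text{ a.e.},\qquad \mathbb E\,q_\ell(Z)\le\frac1{2M}.\tag{1}$$
Indeed, discard the null atoms and lay intervals of lengths $\mathbb E q_\ell$ end to end in $[0,1)$. Let $G_i$ be the sum of the atoms whose interval starts in $[\frac{i-1}M,\frac iM)$. Then $G=(G_1,\dots,G_M)$ is $\Lambda$-Lipschitz and $|\mathbb E G_i-\frac1M|\le\frac1{2M}$. At each point, the number of nonzero scores is at most the number of nonzero atoms.

**Hat functions.** Let $(H_v)_{v\in\mathbb Z^k}$ be the piecewise linear hat functions of the Freudenthal triangulation of $\mathbb R^k$. If the fractional parts of the coordinates of $x$ are $r_1\ge\dots\ge r_k$ after sorting, the nonzero values $H_v(x)$ are among
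$$1-r_1,\quad r_1-r_2,\quad\dots,\quad r_k.$$
These values sum to one, and $H_v(x)=0$ unless $|x_a-v_a|<1$ for all $a$. For a piecewise linear map $z\mapsto x(z)$, we get
$$\sum_v\|\nabla(H_v\circ x)\|\le2\sum_{a=1}^k\|\nabla x_a\|\quad\text{a.e.}\tag{2}$$
For $k=0$, there is one hat function, $H_0=1$.

**Plateaus.** Write $\{y\}$ for the fractional part of $y$, and let $\psi(y)=\lfloor y\rfloor+\min(1,\{y\}/\beta)$. This function is nondecreasing, is $1/\beta$-Lipschitz, and fixes the integers. In particular, for an integer $v$, the inequality $|\psi(y)-v|<1$ implies $|y-v|<1$. Also, $\psi(y)$ is an integer when $\{y\}\ge\beta$.

If $Y$ has a unimodal density $\rho$, then
$$\mathbb P(\{Y\}<\beta)=\int_0^\beta\sum_{m\in\mathbb Z}\rho(m+r)\,dr\le\beta(1+\sup\rho).\tag{3}$$
The inequality holds because each superlevel set of $\rho$ is an interval, and the number of points of $r+\mathbb Z$ in an interval is at most its length plus one.

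### B.2. First case

Take $d=k$, $x_a=\psi(z_a/h)$ and $q_v=H_v(x)$. By (2), the gradient norms sum to at most $2k/(\beta h)\le\Lambda$. The density of $Z_a/h$ is at most $h/2$, so $\mathbb Eq_v\le h^k$. Thus (1) holds as soon as
$$h^k\le\frac1{2M},\tag{4}$$
which is a condition of the form $M\le c\Lambda^k$.

At most $k+1$ atoms are nonzero at any point, and only one is nonzero when $x\in\mathbb Z^k$. Since (4) forces $h\le1$, inequality (3) shows that the precision is at least $1-2k\beta\ge\alpha$.

### B.3. Second case

Split the latent vector into $k+1$ blocks of $n\ge2$ coordinates, indexed by $a=0,\dots,k$. In block $a$, let $\iota_a$ be the index of the largest coordinate, and let $hy_a$ be the gap between the two largest coordinates. Each $y_a$ is $\sqrt2/h$-Lipschitz.

Given that the second largest coordinate equals $r$, the largest one is a standard Gaussian conditioned to exceed $r$. Its density is unimodal and, by the usual Mills ratio bound, at most $1+r_+$. The expectation of this bound is at most $1+\sqrt{2\log(2n)}\le4\sqrt{\log n}$. Set $w=4h\sqrt{\log n}$. Then the density of $y_a$ is at most $w$, and (3) gives $\mathbb P(\{y_a\}<\beta)\le\beta(1+w)$.

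Let $x=(\psi(y_1),\dots,\psi(y_k))$ and $t=\min(1,\psi(y_0))$. For $v\in\mathbb Z_{\ge0}^k\setminus\{0\}$, let $a(v)$ be the first index with $v_a\ge1$. For $1\le i\le n$, define
$$q_{v,i}=H_v(x)\,\mathbf 1_{\{\iota_{a(v)}=i\}},\qquad q_{0,i}=H_0(x)\Big(t\,\mathbf 1_{\{\iota_0=i\}}+\frac{1-t}n\Big).$$

These atoms sum to one. They are continuous: $\iota_a$ can only jump where $y_a=0$, and there the factor multiplying the corresponding indicator vanishes. They are piecewise smooth, and by (2) their gradient norms sum to at most $(2k+2)\sqrt2/(\beta h)\le\Lambda$.

By symmetry within each block and independence between blocks,
$$\mathbb Eq_{v,i}=\frac{\mathbb EH_v(x)}n\le\frac{(2w)^k}n\le\frac{C_1}{\Lambda^k\sqrt n}.$$
Choose $n=\lceil C_2(2+M/\Lambda^k)^2\rceil$ with $C_2$ large. Then (1) holds, and $w\le C_3u_k$. Choose $c$ small enough that $u_k\le c$ implies $w\le1$.

More than $k+1$ atoms can be nonzero only if $H_0(x)>0$ and $t<1$. This forces $y_a<1$ for every $a$, an event of probability at most $w^{k+1}\le(C_3u_k)^{k+1}$.

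Finally, if $\{y_a\}\ge\beta$ for every $a$, then $x\in\mathbb Z^k$ and $t=1$, so only one atom is nonzero. The precision is therefore at least $1-2(k+1)\beta=\alpha$. ∎

## C. Proofs of the corollaries

*Proof of Corollary 1.* Apply Theorem 1 with $\tau=s-\frac1{k+2}$. If $M/\Lambda^k$ is large enough in terms of $s$, then $K\ge\Gamma_k^2$ and $K\ge(2+M/\Lambda^k)^{1/2}$. This gives the lower bound.

A sample with at most $k+1$ nonzero scores has confidence at least $\frac1{k+1}\ge s$. Theorem 3 with $\alpha=1/2$ therefore gives the vanishing statement, as well as the upper bound when $u_k$ is small. Otherwise we use $\chi_s\le1$, which holds because constant uniform scores are admissible. ∎

*Proof of Corollary 2.* For the limit, apply Theorem 1 with $k=\lfloor r\rfloor$ and an arbitrarily small fixed $\tau$. Then apply the first case of Theorem 3 with $k=\lfloor r\rfloor+1$.

For the upper bound, let $R=\log M/(15\log(\Lambda\log M))$. There is nothing to prove if $R<1$. Otherwise, take $k+1=\lfloor R\rfloor$ and $\tau=\frac1{k+2}$. Then $k+3\le\log M$, so
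$$2(k+2)^{k+1}\Lambda^k\,\Gamma_k^2\le\big((k+3)^{14}\Lambda\big)^{k+1}\le(\Lambda\log M)^{14R}\le M.$$
Theorem 1 applies and gives a point of confidence less than $\frac2{k+2}\le\frac2R$.

For the lower bound, use the generator of Section B.2 with $\beta=1$ and $k=\lceil2\log(2M)/\log\Lambda\rceil$. Since $3(k+1)\le10\log M\le\sqrt\Lambda$, we have $h\le\Lambda^{-1/2}$, and (4) holds. The confidence is then everywhere at least $\frac1{k+1}$. ∎

## D. Lower-bounding junctions in a Gaussian space

This appendix proves Proposition 1.

### D.1. Notations and preliminaries

Let $\mathbb S$ be the sphere of radius $\sqrt N$ in $\mathbb R^{N+1}$, with uniform probability measure $\sigma$. Under $\sigma$, the density of the first $d$ coordinates converges pointwise to that of $\gamma$ as $N\to\infty$. The laws therefore converge in total variation. We will work on $\mathbb S$ and pass to the limit at the end.

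We use integral currents supported in $\mathbb S$. A current of codimension $j$ is viewed as a $j$-form with distribution coefficients. The exterior derivative $\mathrm d$ is then the boundary operator up to sign, and a *cycle* is a current $T$ with $\mathrm dT=0$. We write $|T|$ for the mass and $\mu_T$ for the mass measure, both divided by the volume of $\mathbb S$. The constant function $1$ has mass one.

We use the following standard facts (Federer, 1969, Chapters 4 and 5).

- **Compactness.** A sequence of integral currents in $\mathbb S$ with bounded masses and bounded boundary masses has a subsequence converging weakly to an integral current. Mass is lower semicontinuous under weak convergence.
- **Constancy.** An integral cycle of codimension $0$ is a constant integer.
- **Variations.** Let $\Phi_t$ be the flow of a smooth tangent field $X$, and let $Y$ be an integral cycle. Then $(\Phi_t)_\#Y-Y$ bounds an integral current of mass at most $|t|\int\|X\|\,d\mu_Y+O(t^2)$. The derivative of $|(\Phi_t)_\#Y|$ at $t=0$ is $\int\operatorname{div}_YX\,d\mu_Y$, where $\operatorname{div}_Y$ is the divergence along the tangent planes of $Y$.

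We also use the following theorem of Almgren (1986); see also Santilli (2020). Let $s_n$ be the area of the unit $n$-sphere.

**Almgren's inequality.** *Let $V$ be a nonzero, compactly supported, $n$-dimensional integral varifold in a Euclidean space, with weight measure $\|V\|$. Suppose that*
$$\Big|\int\operatorname{div}_VX\,d\|V\|\Big|\le H\int\|X\|\,d\|V\|$$
*for every smooth vector field $X$. Then the total mass of $V$ is at least $(n/H)^ns_n$.*

### D.2. Filling small cycles

The next lemma is an application of Almgren's variational method.

**Lemma 1.** *Fix $j\ge1$, and let $N$ be large enough in terms of $j$. Let $\lambda>0$, and let $T$ be an integral cycle of codimension $j$ with $|T|<3^{-j}e^{-\lambda^2}$. Then $T=\mathrm dF$ for an integral current $F$ with $|F|\le|T|/\lambda$.*

*Proof.* By compactness, some integral current $F$ minimizes $|T-\mathrm dF|+\lambda|F|$. Put $Y=T-\mathrm dF$. Comparing with the zero current gives $|Y|+\lambda|F|\le|T|$. It remains to show that $Y=0$.

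Let $X$ be a tangent field. Modifying $F$ by the current swept out by the flow of $X$ replaces $Y$ with $(\Phi_t)_\#Y$. Minimality, used for both signs of $t$, gives
$$\Big|\int\operatorname{div}_YX\,d\mu_Y\Big|\le\lambda\int\|X\|\,d\mu_Y.$$

Let $n=N-j$. A radial field $X(x)=a(x)x/\sqrt N$ satisfies $\operatorname{div}_YX=na/\sqrt N$. Split an arbitrary field into its tangent and radial parts and apply the Cauchy–Schwarz inequality. This shows that the varifold of $Y$ satisfies Almgren's hypothesis in $\mathbb R^{N+1}$ with $H^2=\lambda^2+n^2/N$.

If $Y\ne0$ and $N\ge2j$, it follows that
$$|Y|\ \ge\ \frac{N^{n/2}s_n}{N^{N/2}s_N}\Big(1+\frac{\lambda^2N}{n^2}\Big)^{-n/2}\ \ge\ \frac{s_{N-j}}{N^{j/2}s_N}\,e^{-\lambda^2}.$$
The last fraction tends to $(2\pi)^{-j/2}>3^{-j}$. For large $N$, this contradicts $|Y|\le|T|$. ∎

### D.3. Proof of Proposition 1

Set
$$\kappa=k+3,\qquad\delta=\frac{\varepsilon}{3(k+1)},\qquad\lambda=\frac12\sqrt{\log K}\ \ge1.$$
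We will use the inequality $12(k+1)\le\kappa^3$. Regard the $f_i$ as functions on $\mathbb S$, and $B$ as a subset of $\mathbb S$, through the first $d$ coordinates. Take $N$ so large that Lemma 1 holds for $1\le j\le k+1$ and that $\sigma(f_i>0)\le2\varepsilon^k/K$ for all $i$.

**Step 1: labels.** A *label* is a subset $J\subset\{1,\dots,M\}$ with at most $k+1$ elements. For $J\ne\emptyset$, let
$$g_J=\min_{i\in J}f_i-\max_{i\notin J}f_i,\qquad V_J=\{g_J>0\}.$$
Let $V_\emptyset=B$. These sets have three properties.

- **(a)** If $V_J$ meets $V_{J'}$, then one of the two labels contains the other. Otherwise, $i\in J\setminus J'$ and $i'\in J'\setminus J$ would give $f_i>f_{i'}>f_i$ at a common point.
- **(b)** If $i\in J$, then $V_J\subset\{f_i>0\}$.
- **(c)** A point where $g_J<3\delta$ for every nonempty label belongs to $B$. Indeed, each gap $f_{(m)}-f_{(m+1)}$ with $m\le k+1$ is one of the values $g_J$.

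For a set $I$ of labels, let $V_I=\bigcap_{J\in I}V_J$. By (a), $V_I$ is empty unless $I$ is a chain for inclusion. Moreover, each point belongs to at most $2^{k+2}$ of the sets $V_I$.

For $J\neq\emptyset$, mollification gives a smooth $2$-Lipschitz function $\tilde g_J$ with $|\tilde g_J-g_J|<\delta$. Draw independent thresholds $t_J$, uniform in $[\delta,2\delta]$. Put $\theta_J=\mathbf 1_{\{\tilde g_J>t_J\}}$ and $\theta_\emptyset=1$.

By Sard's theorem, the following holds almost surely. At each point of $\mathbb S$, the functions $\tilde g_J-t_J$ that vanish there have linearly independent differentials. Locally, each $\theta_J$ is then either constant or a Heaviside function of its own coordinate.

**Step 2: faces.** Order the labels by decreasing cardinality, breaking ties arbitrarily, so that $\emptyset$ comes last. For an increasing tuple $I=(J_0<\dots<J_j)$, define
$$C_I=\theta_{J_j}\prod_{J<J_j,\ J\notin I}(1-\theta_J)\ \ \mathrm d\theta_{J_0}\wedge\dots\wedge\mathrm d\theta_{J_{j-1}}.$$
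Each label appears at most once in this product. The product is therefore well defined in the local coordinates above, and Leibniz's rule applies. It is the current of integration over a piece, with corners, of the submanifold
$$W_I=\{\tilde g_{J_a}=t_{J_a}\text{ for all }a<j\}.$$

The support of $C_I$ lies in $V_I$. For a nonempty $J\in I$, this holds because $\tilde g_J\ge t_J\ge\delta$ on the support. If $\emptyset\in I$, then $\tilde g_J\le t_J\le2\delta$ on the support for every nonempty label $J$, and (c) applies.

Extend $C_I$ to all tuples by antisymmetry, and let $C^j$ be the resulting array indexed by $(j+1)$-tuples. For an antisymmetric array $X$, set $(\mathcal SX)_I=\sum_JX_{(J,I)}$. Then $\mathcal S^2=0$, and $\mathcal S$ commutes with $\mathrm d$. We claim that
$$\sum_JC_J=1,\qquad \mathrm dC^j=-\mathcal SC^{j+1}.\tag{5}$$

The first sum telescopes, since $\theta_\emptyset=1$. For the second identity, let $I$ be increasing. Differentiating a factor $1-\theta_J$ in $C_I$ gives $-C_{(J,I)}$, which accounts for all $J<J_j$. If $J_j=\emptyset$, there are no other terms. Otherwise, differentiate the factor $\theta_{J_j}$ and multiply by
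$$1=\sum_{J>J_j}\theta_J\prod_{J_j<J'<J}(1-\theta_{J'}).$$
The result is $(-1)^j\sum_{J>J_j}C_{(I,J)}=-\sum_{J>J_j}C_{(J,I)}$. This proves (5).

**Step 3: choosing the thresholds.** For a chain $I$ of $j+1$ labels, let $m_I$ be the $(N-j)$-dimensional area of $W_I\cap V_I$, divided by the volume of $\mathbb S$. Then $|C_I|\le m_I$, and $m_I$ depends only on the thresholds of labels in $I$. The coarea formula and Hadamard's inequality give
$$\mathbb E\,m_I\le(2/\delta)^j\sigma(V_I).$$

For $1\le i\le M$, let $T_i$ be the sum of $m_I$ over the chains $I\ne\{\emptyset\}$ that have at most $k+1$ labels and whose nonempty labels all contain $i$. Let $T_0$ be the sum of $\lambda^{-j}m_I$ over all chains containing $\emptyset$, where $j+1$ is the number of labels in $I$. By (b) and the bound on the overlap of the sets $V_I$,
$$\mathbb ET_i\le2^{k+2}\Big(\frac2\delta\Big)^k\frac{2\varepsilon^k}K\quad(i\ge1),\qquad \mathbb ET_0\le2^{k+2}\max\Big(1,\frac2{\delta\lambda}\Big)^{k+1}\sigma(B).\tag{6}$$

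We need to control all these sums at once, and a union bound over $i$ would lose a factor $M$. We claim instead that, with positive probability,
$$T_i\le\kappa^{k+1}\,\mathbb ET_i\qquad\text{for all }0\le i\le M.\tag{7}$$

Let $\mathcal F_m$ be generated by the thresholds of the labels of cardinality at most $m$, so that $\mathcal F_0$ is trivial. For a label $J$ of cardinality $m\ge1$, let $T_i^J$ be the part of $T_i$ that comes from chains containing $J$. It vanishes unless $i\in J\cup\{0\}$, which leaves at most $k+2$ values of $i$. By Markov's inequality, given $\mathcal F_{m-1}$, the event
$$\mathbb E[T_i^J\mid\mathcal F_m]\le\kappa\,\mathbb E[T_i^J\mid\mathcal F_{m-1}]\quad\text{for all }i$$
has probability at least $1-(k+2)/\kappa=1/\kappa$.

A chain has at most one label of cardinality $m$. Given $\mathcal F_{m-1}$, the event above therefore depends only on $t_J$, and these events are independent as $J$ varies. Chains without a label of cardinality $m$ do not involve the new thresholds. Hence, with positive conditional probability,
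$$\mathbb E[T_i\mid\mathcal F_m]\le\kappa\,\mathbb E[T_i\mid\mathcal F_{m-1}]\quad\text{for all }i.$$
Taking $m=1,\dots,k+1$ proves (7).

Fix thresholds that satisfy (7) and the transversality property of Step 1. For an array $X$ and a label $J$, let $|X|_J$ be the sum of $|X_I|$ over the increasing tuples $I$ containing $J$.

Let $J\ne\emptyset$. In a chain containing $J$, any element of the smallest nonempty label belongs to all the nonempty labels, including $J$. So (6) and (7) give
$$b_J:=\sum_{j=0}^k|C^j|_J\ \le\ \sum_{i\in J}T_i\ \le\ \frac{\kappa^{k+1}\cdot8\cdot12^k(k+1)^{k+1}}K\ <\ \frac{\kappa^{4(k+1)}}K.$$
Now use $3^{k+1}(k+2)!\le\kappa^{2(k+1)}$, then $\Gamma_k/K\le K^{-1/2}=e^{-2\lambda^2}$, and finally $\lambda\le e^{\lambda^2}$. We obtain
$$\lambda\,(k+2)!\;b_J\ <\ \eta:=3^{-(k+1)}e^{-\lambda^2}\qquad(J\ne\emptyset).\tag{8}$$
Lemma 1 applies to every cycle of mass less than $\eta$ and of codimension between $1$ and $k+1$.

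**Step 4: successive fillings.** We construct antisymmetric arrays of integral cycles $Y^{k+1},\dots,Y^0$ and of integral currents $F^{k+1},\dots,F^1$ such that
$$Y^{k+1}=C^{k+1},\qquad Y^j=C^j+\mathcal SF^{j+1},\qquad \mathrm dF^j=Y^j,\qquad |F_I|\le\frac{|Y_I|}\lambda.\tag{9}$$
It is enough to define the fillings for increasing tuples.

The top level needs a separate argument, since (8) does not control $C^{k+1}$. Let $I$ have $k+2$ labels. If $C_I=0$, take $F_I=0$. Otherwise, $I$ consists of $\emptyset$ and a chain $I'$ with cardinalities $k+1,\dots,1$. The only label that extends the chain $I'$ is $\emptyset$, so (5) gives $C_I=\pm\,\mathrm dC_{I'}$. There are two cases.

- If $|C_I|\ge\lambda|C_{I'}|$, take $F_I=\pm C_{I'}$.
- If $|C_I|<\lambda|C_{I'}|$, then $|C_I|<\eta$ by (8). Take $F_I$ from Lemma 1.

In both cases, $|F_I|\le\min(|C_{I'}|,|C_I|/\lambda)$. In particular,
$$|F^{k+1}|_J\le|C^k|_J\qquad(J\ne\emptyset).\tag{10}$$

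Now let $0\le j\le k$, and suppose that $F^{k+1},\dots,F^{j+1}$ have been built. Define $Y^j$ by (9). With the convention $F^{k+2}=0$, identity (5) gives
$$\mathrm dY^j=-\mathcal SC^{j+1}+\mathcal SY^{j+1}=\mathcal S^2F^{j+2}=0.$$
A set of $j+2$ labels containing $J$ has $j+1$ subsets of size $j+1$ that contain $J$. Hence, for every label $J$,
$$|Y^j|_J\le|C^j|_J+(j+1)\,|F^{j+1}|_J.\tag{11}$$

For $J\ne\emptyset$, iterate (11), using $|F_I|\le|Y_I|$ at the intermediate levels and (10) at the top level. Together with (8), this yields
$$|Y^j|_J\le(k+2)!\;b_J<\eta.\tag{12}$$
If $j\ge1$, every tuple of $j+1$ distinct labels contains a nonempty one. Every entry of $Y^j$ then has mass less than $\eta$, and Lemma 1 provides $F^j$. This completes the construction.

**Step 5: the degree argument.** By constancy, each entry $Y_J$ of $Y^0$ is a constant integer. Since $\eta<1$, inequality (12) forces $Y_J=0$ for every $J\ne\emptyset$. On the other hand, (5) and the antisymmetry of $F^1$ give $\sum_JY_J=1$. Therefore $Y_\emptyset=1$.

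Iterate (11) for $J=\emptyset$, this time keeping the factor $1/\lambda$ from (9) at every level. We get
$$1=|Y_\emptyset|\le\sum_{j=0}^{k+1}\frac{j!}{\lambda^j}\,|C^j|_\emptyset\le(k+1)!\;T_0.$$
Finally, we have $(k+1)!\,2^{k+2}\le\kappa^{2(k+1)}$ and
$$\frac2{\delta\lambda}=\frac{12(k+1)}{\varepsilon\sqrt{\log K}}\le\frac{\kappa^3}{\varepsilon\sqrt{\log K}}.$$
Combining these bounds with (6) and (7) gives
$$1\le\kappa^{6(k+1)}\,\frac{\sigma(B)}{\min(1,\varepsilon\sqrt{\log K})^{k+1}}.$$
As $N\to\infty$, $\sigma(B)$ tends to $\gamma(B)$, and Proposition 1 follows. ∎
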